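# On posterior consistency in nonparametric regression: a proof through residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of almost sure posterior consistency in nonparametric regression with Gaussian errors of unknown variance, for fixed and random covariates. The standardized residuals at a posterior draw and at the true parameter both have length close to one and small local averages. Two triangle inequalities then force the two parameters to be close. This proves the consistency theorems of Choi and Schervish in full for one-dimensional covariates, and their $L^1$ theorem in full in every dimension. In dimension $d\ge2$, their other conclusions are false under the printed conditions on the prior. We prove them whenever the sieve radius is $O(n^{1/d})$, and give a counterexample for every other nondecreasing radius.

*AMS subject classification:* Primary 62G20; 62G08; Secondary 62C10

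*Keywords:* Almost sure consistency; Inconsistency; Pivotal quantity; Residuals; Sieve; Unknown variance

## 1. Introduction

In this paper, we give an elementary proof of the main results of Choi and Schervish [7, Theorems 4 and 6]. These results concern the joint posterior distribution of a regression function and a noise variance, with no restriction on the tails of the prior for the variance.

Most consistency proofs descend from Schwartz [16] and Barron [3]; see Choi and Ramamoorthi [6] for a review. Following Ghosal and Roy [9], the proof in [7] covers a sieve by small balls, attaches three tests to each ball, and bounds the type II error in three cases. The general theory of Ghosal and van der Vaart [10] and the recent treatment of unknown variance by Jeong [13] also combine local tests with entropy bounds. Walker [18] sums square roots of prior masses over a cover. Chatterjee and Bhattacharya [5] work with uniform convergence of likelihood ratios and restrict the prior for the variance.

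Our contributions are as follows. First, we replace the cover, the local tests and the case analysis by two chi-squared bounds and two triangle inequalities. Second, the same argument serves both designs and all values of the variance. It needs no bound on the size of the regression function, no prior independence, and no uniform derivative bound for the $L^1$ result. Third, we determine which sieves are admissible. The entropy bound used in [7] is linear in the sieve radius $M_n$, whereas the correct bound has order $M_n^d$ (see [9, Lemma 2]). We show that the discrepancy invalidates part of the theorems when $d\ge2$.

Several ingredients are borrowed. Lemma 1 is the Schwartz–Barron argument, applied to events involving both parameter and data; compare the remote contiguity of Kleijn [15]. Johnson [14] evaluates pivotal quantities at posterior draws for model checking. The closest predecessor in method is Giné and Nickl [11], who replace entropy by linear approximation in density estimation. Bariletto and Walker [2] avoid entropy for Gaussian mixtures by using sets selected by the posterior. Our passage from fixed to random covariates follows a device of van der Vaart and van Zanten [17]. The counterexample adapts the idea of Barron et al. [4] that a mixture of rough alternatives can imitate the truth.

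Section 2 contains the general lemma, Section 3 the model, and Section 4 the comparison of residuals and the conditions on the prior. The main theorems are in Section 5, followed by examples in Section 6 and a discussion in Section 7. The appendices contain the proofs.

## 2. A consistency lemma for non-i.i.d. observations

Let the data $D_n$ have jointly measurable densities $p_{n,\theta}$, and let $\theta$ have prior $\Pi$. Write $P_0$ and $\mathrm E_0$ for probability and expectation under the true value $\theta_0$, and put
$$R_n(\theta)=\frac{p_{n,\theta}(D_n)}{p_{n,\theta_0}(D_n)},\qquad J_n=\int R_n\,d\Pi .$$
An event $E_n$ determined by the pair $(\theta,D_n)$ has posterior probability $\Pi_n(E_n)=J_n^{-1}\int 1_{E_n}R_n\,d\Pi$. We call a sequence of such events *negligible* if, for some $C,c>0$ and all large $n$,
$$\int P_\theta\{(\theta,D_n)\in E_n\}\,d\Pi(\theta)\le Ce^{-cn}.$$

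**Lemma 1.** *Suppose that*
$$\liminf_{n\to\infty} n^{-1}\log J_n\ge0\quad\text{a.s. }[P_0].\tag{1}$$
*Then $\Pi_n(E_n)\to0$ a.s. $[P_0]$ for every negligible sequence $E_n$.*

The lemma also gives Theorem 1 of [7], by the standard argument (see [1]). We record that result for completeness; our main theorems do not use it.

**Theorem 2.** *Let $D_n=(Z_1,\dots,Z_n)$, where the $Z_i$ are independent with densities $f_i(\cdot;\theta)$. Let $K_i(\theta)$ and $V_i(\theta)$ be the $P_0$-mean and variance of $\log\{f_i(Z_i;\theta_0)/f_i(Z_i;\theta)\}$, and let $U_n$ be measurable sets of parameters. Assume the following.*

(A1) *There is a set $B$ on which $\sum_iV_i/i^2<\infty$, such that $\Pi(B\cap\{K_i<\epsilon\text{ for all }i\})>0$ for every $\epsilon>0$.*

(A2) *There are tests $\Phi_n$ and sets $\Theta_n$ such that $\sum_n\mathrm E_0\Phi_n<\infty$, while $\sup_{\theta\in\Theta_n\setminus U_n}\mathrm E_\theta(1-\Phi_n)$ and $\Pi(\Theta_n^C)$ are $O(e^{-cn})$ for some $c>0$.*

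*Then $\Pi_n(U_n^C)\to0$ a.s. $[P_0]$. Condition (A1) may be replaced by (1).*

## 3. The model

The parameter is $\theta=(\eta,\sigma)\in C([0,1]^d)\times(0,\infty)$, and
$$Y_i=\eta(X_i)+\sigma e_i,\qquad i=1,\dots,n,$$
where the $e_i$ are independent standard normal variables. The covariates $X_i\in[0,1]^d$ are either fixed, or sampled independently from a distribution $Q$, independently of $\theta$ and the errors. Their empirical measure is $Q_n$, and $\lambda$ is Lebesgue measure.

For $v\in\mathbb R^n$, let $\|v\|_n^2=n^{-1}\sum_iv_i^2$. Where a vector is required, a function stands for its values at $X_1,\dots,X_n$. Put
$$\operatorname{Lip}(\eta)=\sup_{x\ne x'}\frac{|\eta(x)-\eta(x')|}{\max_j|x_j-x_j'|}.$$
We assume $\operatorname{Lip}(\eta_0)<\infty$. This holds for the continuously differentiable $\eta_0$ of [7].

## 4. Sufficient conditions

We use the four neighborhoods of [7]:
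$$\begin{aligned}
W_{\epsilon,n}&=\{\textstyle\int|\eta-\eta_0|\,dQ_n<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\},\\
L_\epsilon&=\{\textstyle\int|\eta-\eta_0|\,d\lambda<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\},\\
U_\epsilon&=\{d_Q(\eta,\eta_0)<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\},\\
H_\epsilon&=\{d_H(f_\theta,f_{\theta_0})<\epsilon\}.
\end{aligned}$$
Here $d_Q(\eta,\eta_0)=\inf\{t>0:Q(|\eta-\eta_0|>t)<t\}$, $f_\theta$ is the joint density of $(X_1,Y_1)$, and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$.

### 4.1. Comparison of residuals

Fix $0<\delta\le1/12$. For large $n$, partition $[0,1]^d$ into cubes of side $1/m$, where
$$m=\lfloor(\delta^2n/2)^{1/d}\rfloor .$$
For $v\in\mathbb R^n$, let $(Av)_i$ be the average of those $v_l$ for which $X_l$ lies in the same cube as $X_i$. Then $A$ is an orthogonal projection of rank at most $m^d$. Define the standardized residuals and a set of typical noise vectors by
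$$z(\theta)=\frac{Y-\eta}{\sigma},\qquad G_n=\{v:\ \big|\|v\|_n-1\big|\le\delta,\ \|Av\|_n\le\delta\}.$$

**Lemma 3.** (i) *There are $C,c>0$, depending only on $\delta$, such that $P_\theta\{z(\theta)\notin G_n\}\le Ce^{-cn}$ for every $\theta$ and every design.*

(ii) *If $z(\theta)$ and $z(\theta_0)$ both belong to $G_n$ and $\operatorname{Lip}(\eta-\eta_0)\le\delta\sigma_0m$, then*
$$|\sigma/\sigma_0-1|\le6\delta\quad\text{and}\quad\|\eta-\eta_0\|_n\le4\delta\sigma_0 .$$

### 4.2. Conditions on the prior

We require mass near the truth and little mass on steep functions.

**(P1)** For every $t>0$, the set $B_t=\{\|\eta-\eta_0\|_\infty<t,\ |\sigma/\sigma_0-1|<t\}$ has positive prior probability.

**(P2)** There are $C,c>0$ and $M_n=O(n^{1/d})$ such that $\Pi\{\operatorname{Lip}(\eta)>M_n\}\le Ce^{-cn}$ for all $n$.

**Lemma 4.** (i) *Condition (P1) implies (1).*

(ii) *Under (P2), the events $\{\operatorname{Lip}(\eta-\eta_0)>tn^{1/d}\}$ are negligible for every $t>0$.*

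For comparison, let $\|\eta\|_{C^1}$ be the largest of the supremum norms of $\eta$ and its first partial derivatives, so that $\operatorname{Lip}(\eta)\le d\|\eta\|_{C^1}$. Choi and Schervish take a product prior satisfying (P1) and
$$\Pi\{\|\eta\|_{C^1}\ge M_n\}\le Ce^{-cn},\tag{2}$$
with $M_n=O(n^\alpha)$ for some $\alpha\in(1/2,1)$.

## 5. Posterior consistency in nonparametric regression

For the $L^1$ result we retain the design condition of [7].

**Assumption NRD$_d$.** For some $K_d\in(0,1]$, every cube in $[0,1]^d$ of volume at least $1/(K_dn)$ contains one of $X_1,\dots,X_n$.

**Theorem 5.** *Assume (P1) and (P2), and let $\epsilon>0$.*

(1) *For fixed or random covariates,*
$$\Pi_n\{\|\eta-\eta_0\|_n<\epsilon,\ |\sigma/\sigma_0-1|<\epsilon\}\to1\quad\text{a.s. }[P_0].$$
*In particular, $\Pi_n(W_{\epsilon,n}^C)\to0$ a.s. $[P_0]$.*

(2) *For a fixed design satisfying Assumption NRD$_d$, $\Pi_n(L_\epsilon^C)\to0$ a.s. $[P_0]$.*

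**Theorem 6.** *Assume (P1) and (P2), and let the covariates be sampled from $Q$. For every $\epsilon>0$, both $\Pi_n(U_\epsilon^C)$ and $\Pi_n(H_\epsilon^C)$ tend to zero a.s. $[P_0]$.*

**Remark 7.** These results cover Theorems 4 and 6 of [7] as follows.

(a) For $d=1$, condition (2) with $M_n=O(n^\alpha)$ implies (P2). Both theorems follow in full.

(b) Their Theorem 4(2) also assumes that the prior is carried by functions whose partial derivatives are bounded by a constant. Then (P2) holds with constant $M_n$, so that result follows in full for every $d$. Here (P1) refers to the prior actually used.

(c) For $d\ge2$, their Theorems 4(1) and 6 follow whenever $M_n=O(n^{1/d})$. They cannot be proved under the printed prior conditions alone: Theorem 8 refutes them for $M_n=n^\alpha$ with any $\alpha>1/2$.

(d) One could instead count the existence of the tests in [7, Section 4.1] among the hypotheses. On that reading, Theorems 4(1) and 6 of [7] hold for every $d$, by Theorem 2, Lemma 4(i) and the last paragraph of Appendix E.

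## 6. Examples

### 6.1. Example 1: Gaussian priors

The examples in [7, Section 6] have $d=1$ and fall under Remark 7(a). Now let the prior for $\eta$ be any Gaussian measure on $C^1([0,1]^d)$. Fernique's theorem [8] states that a Gaussian element $\eta$ of a separable Banach space satisfies $\mathrm E\exp(a\|\eta\|^2)<\infty$ for some $a>0$. By Markov's inequality, (2) holds with $M_n=\sqrt n$. Thus, for $d\le2$, condition (P1) alone gives consistency.

### 6.2. Example 2: an inconsistent posterior

A function that oscillates between neighboring covariates can absorb part of the noise variance. This becomes possible once its slope may be much larger than $n^{1/d}$.

**Theorem 8.** *Let $M_n>0$ be nondecreasing with $\sup_nM_n/n^{1/d}=\infty$, and let $(\eta_0,\sigma_0)=(0,1)$. There are $\epsilon>0$ and a product prior satisfying (P1) and (2) such that, for $Q=\lambda$, $\Pi_n(H_\epsilon)\to0$ in probability along a subsequence. For this prior, consistency also fails for the neighborhoods $U_\epsilon$ and, under some fixed design, for the neighborhoods $W_{\epsilon,n}$.*

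## 7. Discussion

The indicator of $\{z(\theta_0)\notin G_n\}$ can be viewed as one explicit test that replaces the family of tests in [7]. It requires no separate power calculation, because $z(\theta)$ has the same distribution under $P_\theta$ for every $\theta$. This is also why very small and very large variances need no special treatment.

The earlier proofs known to us for this problem need a covering argument or uniform control of the likelihood ratio over the sieve. The proof of Theorems 5 and 6 needs neither. It consists of Appendices A–E; Appendix F serves only to show that the range of $M_n$ cannot be enlarged. We have not studied rates of convergence.

## Appendix A. Proofs of Lemma 1 and Theorem 2

*Proof of Lemma 1.* Let $I_n=\int1_{E_n}R_n\,d\Pi$. Fubini's theorem gives $\mathrm E_0I_n\le Ce^{-cn}$ for large $n$. Hence $\sum_ne^{cn/2}I_n$ has finite mean, and $e^{cn/2}I_n\to0$ almost surely. By (1), almost surely $J_n\ge e^{-cn/2}$ for large $n$. Therefore $I_n/J_n\to0$. ∎

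*Proof of Theorem 2.* For each $\theta\in B\cap\{K_i<\epsilon\text{ for all }i\}$, Kolmogorov's strong law gives $e^{2\epsilon n}R_n(\theta)\to\infty$ almost surely. By Fubini's theorem and Fatou's lemma, $e^{2\epsilon n}J_n\to\infty$ almost surely. This proves (1).

By (A2) and Markov's inequality, the events $\{\theta\notin U_n,\ \Phi_n\le1/2\}$ are negligible. Also, $\Phi_n\le1/2$ for all large $n$ a.s. $[P_0]$. Apply Lemma 1. ∎

## Appendix B. Proof of Lemma 3

(i) Condition on the covariates. Under $P_\theta$, the vector $z=z(\theta)$ is standard normal, so $n\|z\|_n^2\sim\chi_n^2$. The Chernoff bound gives
$$P_\theta\{\big|\|z\|_n-1\big|>\delta\}\le\sum_{t=(1\pm\delta)^2}(te^{1-t})^{n/2},$$
and $te^{1-t}<1$ for $t\neq1$. Also, $n\|Az\|_n^2\sim\chi_k^2$ with $k\le\delta^2n/2$. Since $\mathrm E\exp(\chi_k^2/4)=2^{k/2}$,
$$P_\theta\{\|Az\|_n>\delta\}\le2^{k/2}e^{-\delta^2n/4}\le(2/e)^{\delta^2n/4}.$$

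(ii) Write $h=\eta-\eta_0$, $z=z(\theta)$ and $z_0=z(\theta_0)$. From $\eta+\sigma z=Y=\eta_0+\sigma_0z_0$ we get
$$h=\sigma_0z_0-\sigma z .$$
On each cube, $h$ varies by at most $\operatorname{Lip}(h)/m\le\delta\sigma_0$. Thus $\|h-Ah\|_n\le\delta\sigma_0$, and
$$\|h\|_n\le\|h-Ah\|_n+\sigma_0\|Az_0\|_n+\sigma\|Az\|_n\le\delta(2\sigma_0+\sigma).\tag{B.1}$$
The lengths of $\sigma z$ and $\sigma_0z_0$ differ by at most $\|h\|_n$, so
$$|\sigma-\sigma_0|\le\|h\|_n+\delta(\sigma+\sigma_0)\le5\delta\sigma_0+2\delta|\sigma-\sigma_0|.$$
As $2\delta\le1/6$, this gives $|\sigma-\sigma_0|\le6\delta\sigma_0$. In particular $\sigma\le2\sigma_0$, and (B.1) gives $\|h\|_n\le4\delta\sigma_0$. ∎

## Appendix C. Proof of Lemma 4

(i) Let $z_0=z(\theta_0)$ and $0<t<1$. On $B_t$ we have $\|Y-\eta\|_n\le\sigma_0\|z_0\|_n+t$, and hence
$$\frac1n\log R_n(\theta)\ge-\log(1+t)+\frac{\|z_0\|_n^2}{2}-\frac{(\|z_0\|_n+t/\sigma_0)^2}{2(1-t)^2}.$$
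Now $J_n\ge\Pi(B_t)\inf_{B_t}R_n$, and $\|z_0\|_n\to1$ a.s. $[P_0]$. Let $n\to\infty$ and then $t\downarrow0$.

(ii) Choose $b>0$ with $M_n\le bn^{1/d}$ for all $n$, and put $k=\lfloor(t/(2b))^dn\rfloor$. For large $n$, $M_k+\operatorname{Lip}(\eta_0)\le tn^{1/d}$. The event in question then implies $\operatorname{Lip}(\eta)>M_k$, which has prior probability at most $Ce^{-ck}$. Finally, $k/n$ has a positive limit. ∎

## Appendix D. Proof of Theorem 5

Write $h=\eta-\eta_0$.

(1) Choose $\delta\le1/12$ with $6\delta<\epsilon$ and $4\delta\sigma_0<\epsilon$. By Lemma 3(i), the events $\{z(\theta)\notin G_n\}$ are negligible. By Lemma 4(ii), so are the events $\{\operatorname{Lip}(h)>\delta\sigma_0m\}$, since $m/n^{1/d}$ has a positive limit. Lemmas 1 and 4(i) show that both posterior probabilities tend to zero almost surely.

Lemma 3(i) and the Borel–Cantelli lemma also give $z(\theta_0)\in G_n$ for all large $n$, a.s. $[P_0]$. Lemma 3(ii) now proves the first claim. The second follows from $\int|h|\,dQ_n\le\|h\|_n$.

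(2) For large $n$, let $r=\lfloor(K_dn)^{1/d}\rfloor\ge(K_dn)^{1/d}/2$. Each of the $r^d$ closed grid cubes of side $1/r$ contains a design point, and each point lies in at most $2^d$ of them. Comparing $h$ on each cube with its value at such a point gives
$$\int|h|\,d\lambda\le\frac{\operatorname{Lip}(h)}r+\frac{2^d}{r^d}\sum_{i=1}^n|h(X_i)|\le\frac{2\operatorname{Lip}(h)}{(K_dn)^{1/d}}+\frac{4^d}{K_d}\|h\|_n .$$
By Lemmas 1 and 4 and part (1), the posterior probability that both terms on the right are below $\epsilon/2$ tends to one almost surely. Part (1) also controls $\sigma$. ∎

## Appendix E. Proof of Theorem 6

We use Hoeffding's inequality [12]: the average of $k$ independent $[0,1]$-valued variables deviates from its mean by at least $a$, in a specified direction, with probability at most $e^{-2ka^2}$.

We may assume $\epsilon<1$. Let $t=\epsilon/2$, $h=\eta-\eta_0$ and $S=\{x:|h(x)|>t\}$. For each fixed $\theta$, the event
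$$E_n=\{Q(S)>Q_n(S)+t/2\}$$
has probability at most $e^{-nt^2/2}$. Thus $E_n$ is negligible. On $W_{t^2/2,n}$, Markov's inequality gives $Q_n(S)<t/2$. Outside $E_n$, it follows that $Q(S)<t$. Hence $W_{t^2/2,n}\setminus E_n\subset U_\epsilon$, and Lemma 1 and Theorem 5(1) give the claim for $U_\epsilon$.

Integrating over the response gives
$$1-\tfrac12d_H^2(f_\theta,f_{\theta_0})=\Big(\frac{2\sigma\sigma_0}{\sigma^2+\sigma_0^2}\Big)^{1/2}\int\exp\Big\{-\frac{h^2}{4(\sigma^2+\sigma_0^2)}\Big\}\,dQ.\tag{E.1}$$
On $U_a$, the integral is at least $(1-a)e^{-a^2/(4\sigma_0^2)}$. The right side of (E.1) therefore tends to one uniformly on $U_a$ as $a\downarrow0$. So every $H_\epsilon$ contains some $U_a$. ∎

## Appendix F. Proof of Theorem 8

Take $Q=\lambda$. Under $P_0$, the $Y_i$ are standard normal and independent of the covariates. Let $s=2^{-1/2}$, let $\phi$ and $\phi_s$ be the $N(0,1)$ and $N(0,s^2)$ densities, and put
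$$F=\{\eta:\lambda(|\eta|\ge1/4)\ge1/4\}.$$
By (E.1), we can fix $\epsilon>0$ so that $H_\epsilon$ contains no pair $(\eta,s)$, and no pair $(\eta,1)$ with $\eta\in F$.

**Step 1: functions that imitate noise.** We claim that for each $\gamma>0$ there is a constant $K(\gamma)$ with the following property. For every $n$, some probability measure $\mu$ on $\{\|\eta\|_{C^1}\le K(\gamma)n^{1/d}\}$ satisfies
$$\mu(F^C)\le e^{-n/8},\qquad P_0\Big\{\int R_n(\eta,s)\,d\mu<e^{-\gamma n}\Big\}\le\gamma.\tag{F.1}$$

The functions $g_T(y)=\int_{-T}^T\phi_s(y-t)\phi_s(t)\,dt$ increase to $\phi(y)$ as $T\to\infty$, and $\log(\phi/g_1)$ is bounded by a quadratic. By dominated convergence, $\kappa_T=\int\phi\log(\phi/g_T)\to0$. Choose $T\ge1$ and then $u\in(0,1/2)$ so that
$$\kappa_T+4u(1+T^2)\le\gamma^2 .$$
Let $\psi:\mathbb R^d\to[0,1]$ be smooth and supported in $(0,1)^d$, with $\lambda(\psi=1)\ge1-u$. Put $q=\lceil(n/u)^{1/d}\rceil$, and let $\mu$ be the law of
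$$\eta(x)=\sum_{k\in\{0,\dots,q-1\}^d}\xi_k\,\psi(qx-k),$$
where the $\xi_k$ are independent $N(0,s^2)$ variables clipped to $[-T,T]$. The supports are disjoint, so the norm bound holds with $K(\gamma)=2Tu^{-1/d}\|\psi\|_{C^1}$.

If at least half of the $|\xi_k|$ are at least $1/4$, then $\eta\in F$. Since $\Pr(|\xi_k|<1/4)\le1/(2\sqrt\pi)<0.3$ and $q^d\ge2n$, Hoeffding's inequality gives $\mu(F^C)\le\exp(-0.08q^d)\le e^{-n/8}$.

Call $i$ *good* if $\psi(qX_i-k)=1$ for some $k$ and no other covariate lies in the same grid cube. Otherwise call $i$ *bad*; this has probability at most $u+n/q^d\le2u$. Consider the factors $\phi_s(Y_i-\eta(X_i))/\phi(Y_i)$ of $R_n(\eta,s)$. Every factor is at least $\exp(-2Y_i^2-2T^2)$. Given the data, the good factors are independent under $\mu$, with means at least $g_T(Y_i)/\phi(Y_i)$. Since $g_T\le\phi$,
$$-\log\int R_n(\eta,s)\,d\mu\le\sum_{i=1}^n\log\frac{\phi(Y_i)}{g_T(Y_i)}+\sum_{i\text{ bad}}(2Y_i^2+2T^2).$$
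The right side is nonnegative and has $P_0$-mean at most $\gamma^2n$. Markov's inequality completes the proof of (F.1).

**Step 2: the prior.** Let $\gamma_j=1/(16j^2)$. As $M_n/n^{1/d}$ is unbounded, there are positive integers $N_1<N_2<\cdots$ such that
$$M_{N_j}>K(\gamma_j)\,n_j^{1/d},\qquad\text{where }n_j=16j^2N_j.$$
Let $\mu_j$ be the measure of Step 1 for $(\gamma_j,n_j)$, let $\Delta_j$ be the point mass at the constant function $1/j$, and set $n_0=0$. Take $\sigma$ uniform on $\{s,1\}$ and, independently, give $\eta$ the prior proportional to
$$\sum_{j\ge1}\big\{e^{-N_j}\mu_j(\,\cdot\cap F)+e^{-n_{j-1}}\Delta_j\big\}.$$
The point masses ensure (P1). Once $M_n>1$, monotonicity of $M_n$ shows that only the $\mu_j$ with $N_j>n$ can charge $\{\|\eta\|_{C^1}\ge M_n\}$. Their total weight is $O(e^{-n})$, which proves (2).

**Step 3: the posterior.** Take $n=n_j$. By the choice of $\epsilon$, $\Pi_n(H_\epsilon)\le a_j/b_j$, where
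$$a_j=\sum_{i\ge1}e^{-n_{i-1}}R_n(1/i,1),\qquad b_j=e^{-N_j}\int_FR_n(\eta,s)\,d\mu_j .$$
We have $\gamma_jn=N_j$, and $\int_{F^C}R_n(\eta,s)\,d\mu_j$ has mean at most $e^{-n/8}\le e^{-2N_j}$. Hence (F.1) and Markov's inequality give $b_j\ge e^{-2N_j}/2$ with probability at least $1-\gamma_j-2e^{-N_j}$.

Let $\bar Y$ be the sample mean, so that $n\bar Y^2\sim\chi_1^2$. For $i\le j$,
$$\log R_n(1/i,1)=\frac{n\bar Y}{i}-\frac n{2i^2}\le n\bar Y^2-\frac n{4i^2}\le n\bar Y^2-4N_j .$$
The weights in $a_j$ sum to at most 2, and its terms with $i>j$ have total mean at most $2e^{-n_j}\le2e^{-4N_j}$. Thus $a_j=O_{P_0}(e^{-4N_j})$, and $\Pi_{n_j}(H_\epsilon)\to0$ in probability.

Since $H_\epsilon$ contains some $U_a$, consistency for those neighborhoods fails too. Finally, suppose that almost sure consistency for the neighborhoods $W_{a,n}$ held under every fixed design. The posterior is the same function of the data for fixed and random designs, so Fubini's theorem would give this consistency under the uniform random design. Appendix E uses only that consistency and (P1). It would yield $\Pi_n(H_\epsilon)\to1$ almost surely, a contradiction. ∎
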